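# BILINEAR PROGRAMMING WITH FIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ and $Y$ be convex polytopes given by linear constraints. We regard them as fixed, so that only the objective function varies.

PROBLEM BLP$(X,Y)$. Given $a$, $b$ and $Q$, maximize

$$F(x,y)=a^{\mathrm T}x+b^{\mathrm T}y+y^{\mathrm T}Qx \tag{1.1}$$

subject to $x\in X$, $y\in Y$.

Altman [2] claimed that linear programming methods suffice for this problem. Czochralska [7] refuted his optimality criterion, and her own algorithm falls back on ranking the vertices of $X$ when its linear tests fail. The problem is now known to be NP-hard for certain specially chosen pairs $X,Y$. This leaves open whether the constraints of a given model can be exploited.

We show that the problem is hard for *every* pair of polytopes, unless one of them has small dimension or is nearly as asymmetric as a simplex.

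Let $X$ have dimension $d\ge1$. For a point $z$ in its relative interior, let $s_1,s_2,\dots$ be the slack functions of its facets, scaled so that $s_i(z)=1$. Put

$$\alpha(X)=\min_z\ \max_i\ \max_{x\in X}s_i(x)-1. \tag{1.2}$$

This is Minkowski's *measure of asymmetry* (see [11]). It lies between $1$ and $d$. It equals $1$ exactly for centrally symmetric polytopes and $d$ exactly for simplices. Throughout, $n\ge3$ is an upper bound for the number of facets, and $c,C,C_1,\dots$ are positive absolute constants.

THEOREM 1. *There is a constant $C$ with the following property. Let $X$ and $Y$ have at most $n$ facets each, and let an integer $q\ge2$ satisfy*

$$\min\Big\{\frac{\dim X}{\alpha(X)},\ \frac{\dim Y}{\alpha(Y)}\Big\}\ge(q\ln n)^{C}. \tag{1.3}$$

*Then there are functions $F_0$ and $F_e$ of the form* (1.1), *where $e$ runs over the pairs in $\{1,\dots,3q\}$, such that for every graph $G$ on these vertices*

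$$\max_{X\times Y}\Big(F_0+\sum_{e\in E(G)}F_e\Big)>0\iff G\text{ has a clique of size }2q.$$

*If $X$ and $Y$ are rational, these functions can be chosen rational, with encoding length polynomial in that of $X$ and $Y$.*

The functions are chosen once for each pair, so the reduction is non-uniform. Fix $\varepsilon>0$ and consider polytopes with $\alpha\le d^{1-\varepsilon}$. For them the theorem gives a dichotomy, assuming that the clique problem needs circuits of weakly exponential size. The problem has quasi-polynomial complexity exactly when one of the two dimensions is polylogarithmic, and then vertex enumeration already achieves this (Corollary 2). In this sense Czochralska's last resort cannot be avoided. The theorem also applies to her boundedness test for unbounded polyhedra (Corollary 3). Condition (1.3) is of the right form up to the value of $C$ (Example 3).

For symmetric polytopes we lose only logarithmic factors in the dimension. Let $\operatorname{mc}(G)$ be the size of a maximum cut of $G$.

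THEOREM 2. *Let $X$ and $Y$ be symmetric about the origin, have dimension at least $d$, and have at most $n$ facets each. Let $0<\varepsilon<1$. For every graph $G$ with at most $c\varepsilon^3d/\ln^5n$ vertices and at most that many edges there is a matrix $Q$ such that*

$$(1-\varepsilon)\operatorname{mc}(G)\le\max_{X\times Y}y^{\mathrm T}Qx\le\operatorname{mc}(G).$$

Its proof also gives an unconditional lower bound for linear programming relaxations on every such pair (Corollary 5).

Most earlier hardness proofs concern particular sets, such as cubes [1] or assignment polytopes [6], or let the polytope depend on the instance [5]. For 0-1 polytopes with many vertices, the Sauer–Shelah lemma [16] supplies a projection onto a cube. Three general results are closer to ours.

Aubrun, Lami, Palazuelos and Plávala [3] prove that the relaxation formed from products of constraints is exact for all objectives only if $X$ or $Y$ is a simplex. This concerns a single relaxation. Bhattiprolu, Lee and Naor [4] prove that quadratic maximization is hard to approximate over the unit balls of norms with polynomially large type 2 constant. They need symmetry and the Small Set Expansion hypothesis.

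Finally, Schechtman and Tomczak-Jaegermann [17], following Figiel and Johnson [10], find in every $d$-dimensional subspace of $\ell_\infty^n$ an almost isometric copy of $\ell_\infty^k$, with $k$ of order $\sqrt d$ up to logarithms. This implies Theorem 2 with $\sqrt d$ in place of $d$, and hence NP-hardness in the symmetric case. Section 5 builds on their approach. Theorem 1 requires a different method, which does not look for a cube.

Section 2 establishes a property of the faces of an arbitrary polytope. Section 3 uses it to construct coordinates in which the sum over a set is controlled by the size of the set. The reduction is described in Section 4. Section 5 treats symmetric polytopes, and Section 6 contains examples.

**2. Some general properties of the feasible sets.** We begin with two simple facts.

Remark 1. The maximum of (1.1) is attained at a pair of vertices ([7], Theorem 2). A $d$-polytope with $n$ facets has at most $n^d$ vertices. Hence the problem can be solved by at most $n^d$ linear programs, where $d$ is the smaller dimension.

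Remark 2. The conclusion of Theorem 1 holds also if (1.3) is satisfied only by a face of $X$ and a face of $Y$. One subtracts from $F_0$ a large multiple of the slacks vanishing on these faces and applies Remark 1.

The next proposition holds for every polytope. It gives a distribution on the facets such that, when fairly many of them are made tight, the average slack can still be large.

PROPOSITION 1. *Let $X$ be a $d$-polytope with at most $n$ facets, and scale the slacks so that $s_i(z)=1$ at a given relative interior point $z$. Suppose that $t=\lfloor d/(C_1\ln^2n)\rfloor\ge1$. There is a probability vector $\nu$ such that for every $I\subset\operatorname{supp}\nu$ with $|I|\le t$ some $y\in X$ satisfies*

$$s_i(y)=0\quad(i\in I),\qquad\sum_i\nu_is_i(y)\ge\tfrac12 .$$

Proof. Take $X\subset R^d$ and $z=0$, so that $s_i(x)=1-\langle a_i,x\rangle$. Choose coordinates in which the ellipsoid of largest volume in $X\cap(-X)$ is the unit ball. Then $|a_i|\le1$. By John's theorem [12] there are $c_i\ge0$, positive only when $|a_i|=1$, such that

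$$\sum_ic_ia_ia_i^{\mathrm T}=\mathrm{Id},\qquad\sum_ic_i=d. \tag{2.1}$$

For each set $I$ of at most $t$ facets with a common point, let $x_I$ be the point of least Euclidean norm in the corresponding face. There are at most $(n+1)^t$ such sets. For a suitable absolute constant $C_0$ there is a vector $\xi$ with

$$\sum_ic_i(\langle a_i,\xi\rangle-1)_+^2\ge d/C_0, \tag{2.2}$$

$$|\xi|\le C_0\sqrt d,\qquad\langle a_i,\xi\rangle\le C_0\sqrt{\ln n},\qquad\langle x_I,\xi\rangle\le C_0|x_I|\sqrt{t\ln n} \tag{2.3}$$

for all $i$ and $I$. Indeed, let $\xi$ be standard Gaussian. The sum in (2.2) has mean equal to a positive constant times $d$, and second moment at most $\mathbf E|\xi|^4\le3d^2$. By the Paley–Zygmund inequality, (2.2) holds with probability bounded away from zero. By the union bound, the probability that (2.3) fails is arbitrarily small when $C_0$ is large.

Let $x$ be the point of $X$ nearest to $\xi$. Then $|x|\le|\xi|$ and $\xi-x=\sum\lambda_ia_i$, where $\lambda_i\ge0$ and $\lambda_is_i(x)=0$. Put $\Lambda=\sum\lambda_i=\langle\xi-x,x\rangle$. Since $\langle a_i,x\rangle\le1$, relations (2.1) and (2.2) give $|\xi-x|^2\ge d/C_0$. Therefore

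$$d/C_0\le|\xi-x|^2+\Lambda=\langle\xi-x,\xi\rangle\le C_0\Lambda\sqrt{\ln n}.$$

Put $\nu_i=\lambda_i/\Lambda$. If $I\subset\operatorname{supp}\nu$ and $|I|\le t$, the face defined by $I$ contains $x$. So $y=x_I$ satisfies $|y|\le|x|$ and $\langle x,y\rangle\ge|y|^2\ge0$. Thus

$$\sum_i\nu_i\langle a_i,y\rangle=\frac{\langle\xi-x,y\rangle}{\Lambda}\le\frac{\langle\xi,y\rangle}{\Lambda}\le C_0^4\sqrt{t/d}\,\ln n\le\frac12$$

for $C_1=4C_0^8$. ∎

**3. Theoretical foundations of the reduction.** Put $\theta=1/\ln n$. For functions $u_1,\dots,u_m$ and a set $A\subset[m]=\{1,\dots,m\}$, write $u_A=\sum_{i\in A}u_i$ and $\bar A=[m]\setminus A$. This section is devoted to the following result.

THEOREM 3. *Let $m\ge p\ge1$ be integers and let $0<\delta\le\frac12$. Let $X$ have at most $n$ facets and satisfy*

$$\dim X/\alpha(X)\ge(m\ln n/\delta)^{C_2}. \tag{3.1}$$

*There are affine functions $u_1,\dots,u_m\ge0$ and $g>0$ on $X$, with $u_{[m]}\le g$, and a number $\varphi\in[\frac15,1]$, such that the ratios $\hat u_i=u_i/g$ have the following properties:*

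(i) *$\hat u_A(x)\le\varphi\,(|A|/p)^\theta+\delta$ for all $A\subset[m]$ and $x\in X$;*

(ii) *if $|A|=p$, then $\hat u_A(x)\ge\varphi-\delta$ and $\hat u_{\bar A}(x)\le\delta$ for some $x\in X$.*

*If $X$ is rational, the functions can be chosen rational and of polynomial encoding length.*

Write $d=\dim X$ and $\alpha=\alpha(X)$. Take $z$ attaining the minimum in (1.2), and take $t$ and $\nu$ from Proposition 1. Put

$$\gamma=\frac1{1+\alpha},\qquad\ell=1+\sum_i\nu_is_i,\qquad f_i=\frac{\gamma s_i}{\ell}.$$

On $X$ we have

$$0\le f_i\le1,\qquad\sum_i\nu_if_i\le\gamma. \tag{3.2}$$

By Proposition 1, any $t$ of the functions $f_i$ with $\nu_i>0$ have a common zero at which $\sum\nu_if_i\ge\gamma/3$.

A *sample of size $s$* is the sum of $s$ functions $f_i$ whose indices are drawn independently according to $\nu$. Let $S_s$ and $P_w$ denote independent samples of sizes $s$ and $w$. All maxima in this section are taken over $X$. Put $H=\mathbf E\max S_t$. Evaluation at $z$ gives

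$$H\ge\gamma t/2\ge\frac{d}{8C_1\alpha\ln^2n}. \tag{3.3}$$

PROPOSITION 2. *Let $s,w\le t$, $\lambda\ge0$ and $0<\eta\le1$. Then $Z=\max(S_s-\lambda P_w)$ satisfies*

$$\Pr\{|Z-\mathbf EZ|\ge\eta(1+\lambda)H\}\le C_3\exp(-\eta^2H/C_3).$$

Proof. We use Talagrand's inequality ([18], Theorem 1.4). Let $Z=\sup_f\sum_jf(\omega_j)$, where the $\omega_j$ are independent and $f$ runs over a countable class. If $|f|\le U$ and $\mathbf E\sup_f\sum_jf(\omega_j)^2\le V$, then for an absolute constant $K_0$ and all $y>0$,

$$\Pr\{|Z-\mathbf EZ|\ge y\}\le K_0\exp\Big(-\frac{y}{K_0U}\ln\Big(1+\frac{yU}V\Big)\Big).$$

Index the class by a countable dense subset of $X$. Since $f_i^2\le f_i$, we may take $U=1+\lambda$ and $V=(1+\lambda)^2H$. ∎

PROPOSITION 3. *If $R\ge1$ is an integer, $s=\lceil t/R\rceil$ and $\lambda\ge1$, then*

$$\mathbf E\max(S_s-\lambda P_t)\ge\frac H{6R^2\lambda}.$$

Proof. Subadditivity gives $\mathbf E\max S_s\ge H/R$. A maximizer of $S_s$ can be chosen independently of $P_t$. So by (3.2) the left side is at least $H/R-\lambda\gamma t$. This suffices when $\gamma t\le H/(2R\lambda)$.

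Otherwise choose a zero of $P_t$ at which $\sum\nu_if_i\ge\gamma/3$, independently of $S_s$. The left side is then at least $\gamma s/3\ge\gamma t/(3R)\ge H/(6R^2\lambda)$. ∎

The functions $u_i$ will come from small samples. We put a much larger sample into the denominator $g$. Its size is chosen so that enlarging it slightly changes little. It then costs almost nothing to make some of the small samples nearly zero as well.

Proof of Theorem 3. Put

$$K=\lceil8/\delta\rceil,\quad R=\lceil200m/\delta\rceil,\quad\rho=2/\theta,\quad\rho_1=6R^2\rho^2K,\quad h=H/\rho_1,\quad s_0=\lceil t/R\rceil .$$

The numbers $K,R,\rho,\rho_1$ are bounded by a fixed power of $m\ln n/\delta$. By (3.1) and (3.3), $H$ exceeds any prescribed power of this quantity if $C_2$ is large enough. In particular we may assume $t\ge R$, $h\ge200m/\delta$ and $m\le n$.

(a) *Choice of the sample sizes.* For $1\le s\le t$ and $0\le w\le t$ define $r(s,w)\ge0$ as the root of

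$$\mathbf E\max\big(S_s-r(h+KP_w)\big)=0. \tag{3.4}$$

The left side is continuous and strictly decreasing in $r$. It is nonnegative at $r=0$ and is at most $\min\{s,H\}-rh$. So the root exists, is unique, and satisfies

$$r(s,w)\le\min\{s/h,\ \rho_1\}. \tag{3.5}$$

It is nondecreasing in $s$ and nonincreasing in $w$. Proposition 3 with $\lambda=\rho K$ gives $r(s_0,t)\ge\rho$.

Let $\psi=r/(1+r)$, and let $(s_*,w_*)$ maximize

$$\psi(s,w)\,s^{-\theta}\exp(3w/t). \tag{3.6}$$

Put $\varphi=\psi(s_*,w_*)$ and $r_*=r(s_*,w_*)$. Comparison with $(s_0,t)$ yields

$$(s_*/s_0)^\theta\exp\big(3(1-w_*/t)\big)\le\varphi\,(1+\theta/2).$$

Here $\varphi\le1$, $\ 1+\theta/2\le\min\{2^\theta,\frac32\}$, and $(s_*/s_0)^\theta\ge n^{-\theta}=\exp(-1)$. Consequently, using (3.5) for the last bound,

$$s_*\le2s_0,\qquad w_*\ge t/2,\qquad\varphi\ge\tfrac15,\qquad r_*\ge\tfrac14,\qquad s_*\ge h/4 .$$

Put $b=\lceil s_*/p\rceil$ and $w_0=w_*-mb$. Then

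$$s_*\le pb\le s_*(1+\delta/50),\qquad mb\le4mt/R\le\delta t/50, \tag{3.7}$$

and in particular $w_0\ge0$.

(b) *Choice of the samples.* Draw independent samples $B_1,\dots,B_m$ of size $b$ and a sample $P$ of size $w_0$. Put $D=h+KP$ and $r'=r\big(pb,\,w_0+(m-p)b\big)$. By monotonicity, $r'\ge r_*$. Consider the variables

$$\max\big(B_A-r(|A|b,w_0)D\big)\quad(A\ne\emptyset),\qquad\max\big(B_A-r'(D+KB_{\bar A})\big)\quad(|A|=p). \tag{3.8}$$

By (3.4) they have mean zero. Up to an additive constant, each has the form considered in Proposition 2, with $\lambda\le\rho_1K$. Apply that proposition with $\eta=\delta/(4\rho_1(1+\rho_1K))$. For $C_2$ large we have $2^{m+1}C_3\exp(-\eta^2H/C_3)<1$. So we can fix the samples in such a way that all the variables (3.8) have absolute value at most $\delta h/4$.

Define

$$u_i=\ell B_i,\qquad g=\ell\,(D+B_{[m]}).$$

These functions are affine, because $\ell f_i=\gamma s_i$. Moreover $\hat u_i=B_i/(D+B_{[m]})$.

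(c) *Proof of* (i). Let $A\ne\emptyset$. Since $D\ge h$, the first variable in (3.8) gives $B_A/D\le r(|A|b,w_0)+\delta/4$ on $X$. The map $r\mapsto r/(1+r)$ is increasing and 1-Lipschitz on $[0,\infty)$. By this and the maximality in (3.6),

$$\hat u_A\le\frac{B_A}{D+B_A}\le\psi(|A|b,w_0)+\frac\delta4\le\varphi\Big(\frac{|A|b}{s_*}\Big)^\theta\exp\Big(\frac{3mb}t\Big)+\frac\delta4 .$$

By (3.7) the first term on the right is at most $\varphi(|A|/p)^\theta(1+\delta/10)$. As $(|A|/p)^\theta\le n^\theta<3$, assertion (i) follows.

(d) *Proof of* (ii). Let $|A|=p$ and $W=D+KB_{\bar A}\ge h$. The second variable in (3.8) gives a point at which $B_A\ge(r_*-\delta/4)W\ge W/8$. At this point

$$\hat u_A\ge\frac{B_A}{W+B_A}\ge\varphi-\frac\delta4,\qquad\hat u_{\bar A}\le\frac{B_{\bar A}}{B_A}\le\frac8K\le\delta .$$

(e) *Rational data.* The point $z$ and the number $\gamma$ solve a linear program: maximize $\gamma$ subject to each slack at $z$ being at least $\gamma$ times its maximum on $X$. So they can be taken of polynomial encoding length. The functions $u_i$ and $g-h\ell$ are combinations of the $\gamma s_i$ with polynomially bounded integer coefficients. Round the coefficients $h$ and $h\nu_i$ in $h\ell$ upwards to rationals of polynomial length, so that $g$ grows by a factor of at most $1+\delta/2$. This preserves (i), and the margin left in (d) preserves (ii). ∎

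**4. A reduction of the clique problem to problem BLP.** The combinatorial part adapts the reduction of Peeters [15] for the maximum edge biclique problem. Let $V=\{1,\dots,3q\}$, and let $e$ run over the pairs in $V$.

*The reduction*

Step 1. Put $p=q$, $p'=\binom{2q}2$ and

$$\Delta=\frac\theta{2q^3},\qquad\sigma=\frac1{\lceil2000q^2/\Delta\rceil},\qquad\delta=\frac{\Delta\sigma^2}{1000}.$$

Step 2. Apply Theorem 3 to $X$ with parameters $3q$, $p$, $\delta$. This gives $u_v$ for $v\in V$, together with $g$ and $\varphi$.

Step 3. Apply Theorem 3 to $Y$ with parameters $\binom{3q}2$, $p'$, $\delta$. This gives $u'_e$ for all pairs $e$, together with $g'$ and $\varphi'$.

Step 4. Choose a rational $\tau$ of polynomial length within $\Delta/200$ of $\varphi\varphi'(1-\Delta/2)$.

Step 5. For a graph $G=(V,E)$ put

$$F_G(x,y)=u_V(x)\,u'_E(y)-\sigma^{-2}\sum_e\sum_{v\in e}u_v(x)u'_e(y)-\tau g(x)g'(y). \tag{4.1}$$

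Proof of Theorem 1. For $C$ large, (1.3) implies (3.1) in Steps 2 and 3. Only the first term of (4.1) depends on $G$, so $F_G$ has the required form and encoding length. Its sign is that of

$$\hat F=\hat u_V\hat u'_E-\sigma^{-2}\sum_e\sum_{v\in e}\hat u_v\hat u'_e-\tau .$$

Recall that the $\hat u_v$ sum to at most $1$, and so do the $\hat u'_e$. Also $\varphi\varphi'\Delta/2\ge\Delta/50$.

Suppose that $G$ has a clique of size $2q$. Let $A$ be the set of the other $p$ vertices, and let $B$ be the set of the $p'$ edges of the clique. Choose $x$ for $A$ and $y$ for $B$ by (ii). Whenever $v\in e$, either $v\notin A$ or $e\notin B$. So the double sum is at most $2\delta$, and

$$\hat F\ge\varphi\varphi'-2\delta-2\delta\sigma^{-2}-\tau\ge\frac\Delta{50}-\frac\Delta{200}-\frac\Delta{250}>0 .$$

Now suppose that there is no such clique, and fix $(x,y)$. Put

$$A=\{v\in V\mid\hat u_v\ge\sigma\},\qquad B=\{e\in E\mid\hat u'_e\ge\sigma\}.$$

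If a vertex of $A$ lies on an edge of $B$, then $\hat F\le1-1-\tau<0$.

Otherwise all edges of $B$ lie inside $V\setminus A$. With $j=|V\setminus A|$ we get $|A||B|\le(3q-j)\binom j2$. Comparison of consecutive values shows that the right side has its unique maximum, equal to $pp'$, at $j=2q$. So $|A||B|=pp'$ would make $V\setminus A$ a clique of size $2q$. Hence $|A||B|\le pp'-1$, and

$$\Big(\frac{|A||B|}{pp'}\Big)^\theta\le1-\frac\theta{pp'}\le1-\Delta .$$

Put $\zeta=\delta+5q^2\sigma\le\Delta/250$. By (i),

$$\hat u_V\le\varphi(|A|/p)^\theta+\zeta,\qquad\hat u'_E\le\varphi'(|B|/p')^\theta+\zeta .$$

Both left sides lie in $[0,1]$. Therefore

$$\hat F\le\varphi\varphi'(1-\Delta)+2\zeta-\tau\le-\frac\Delta{50}+\frac\Delta{200}+\frac\Delta{125}<0 .\qquad∎$$

The clique problem used here is NP-complete. To test a graph with $q$ vertices for a clique of size $k\ge1$, add $2q-k$ universal vertices and then $k$ isolated ones. Theorem 1 therefore gives the following.

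COROLLARY 1. *Fix $\varepsilon>0$. Let $X_j,Y_j$ $(j=1,2,\dots)$ be rational polytopes of dimension at least $j$ and encoding length polynomial in $j$, each satisfying $\alpha\le\dim^{1-\varepsilon}$. Then problem BLP restricted to the pairs $(X_j,Y_j)$ is NP-hard under non-uniform polynomial reductions. It has no polynomial algorithm unless* $\mathrm{NP}\subset\mathrm{P/poly}$.

COROLLARY 2. *Assume that for some $\kappa>0$ and all large $q$ the above clique problem needs circuits of size $\exp(q^\kappa)$. Fix $\varepsilon>0$ and any family of pairs of rational polytopes, each satisfying $\alpha\le\dim^{1-\varepsilon}$. Then the following are equivalent:*

(i) *the problems BLP$(X,Y)$ of the family have circuits of size quasi-polynomial in the length of the data;*

(ii) *$\min\{\dim X,\dim Y\}$ is bounded by a fixed polynomial in $\ln L$, where $L$ is the encoding length of the pair.*

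Proof. Remark 1 shows that (ii) implies (i). Conversely, let $d$ be the smaller dimension and $q=\lfloor d^{\varepsilon/C}/\ln n\rfloor$. If $q$ is large, Theorem 1 and (i) give $q^\kappa\le(\ln L)^{O(1)}$. Since $\ln n=O(\ln L)$, (ii) follows. ∎

Now let $X$ and $Y$ be nonempty polyhedra in standard form, as in [7]. Denote their recession cones by $X_{\mathrm c},Y_{\mathrm c}$, and the convex hulls of their vertices by $X_{\mathrm p},Y_{\mathrm p}$.

COROLLARY 3. *Suppose that the polytopes $\{x\in X_{\mathrm c}\mid\sum x_j=1\}$ and $\{y\in Y_{\mathrm c}\mid\sum y_i=1\}$ satisfy the assumptions of Theorem 1. Then to each graph $G$ on $3q$ vertices the reduction assigns a function* (1.1) *which is unbounded from above on $X\times Y$ if and only if $G$ has a clique of size $2q$.*

Proof. On these two polytopes $F_G$ coincides with a bilinear form $y^{\mathrm T}Qx$. Let all entries of $a$ and $b$ equal $-M$, where $M$ bounds the entries of $Q^{\mathrm T}y$ on $Y_{\mathrm p}$ and of $Qx$ on $X_{\mathrm p}$. By Theorem 1 of [7], the function (1.1) is bounded from above exactly when

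$$y^{\mathrm T}Qx\le0\ \text{ on }X_{\mathrm c}\times Y_{\mathrm c},$$

$$a^{\mathrm T}x+y^{\mathrm T}Qx\le0\ \text{ on }X_{\mathrm c}\times Y_{\mathrm p},\qquad b^{\mathrm T}y+y^{\mathrm T}Qx\le0\ \text{ on }X_{\mathrm p}\times Y_{\mathrm c}.$$

The last two conditions hold by the choice of $M$. The first holds if and only if there is no clique of size $2q$. ∎

**5. Centrally symmetric polytopes.** We use contact points and a greedy choice of blocks, in the spirit of [10] and [17]. The gain from $\sqrt d$ to $d$ comes from controlling only half of the sign patterns and then applying the Sauer–Shelah lemma. This device goes back to Elton [9].

PROPOSITION 4. *Let $X=\{x\in R^d\mid|\langle a_i,x\rangle|\le1,\ i\le n\}$ be bounded, and let $0<\varepsilon<1$. Some $k\ge\lfloor c_1\varepsilon^3d/\ln^5n\rfloor$ of the functionals $a_i$ map $X$ onto a subset of $[-1,1]^k$ which contains $(1-\varepsilon)[-1,1]^k$.*

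Proof. Assume (2.1) and $|a_i|\le1$. Put

$$\eta=\varepsilon/4,\qquad L=4\ln n,\qquad\lambda=\eta/(2L^{3/2}),\qquad N=\lfloor\lambda^2d\rfloor.$$

We may suppose $N\ge1$. Draw unit vectors $v_1,\dots,v_N$ independently, taking $a_i$ with probability $c_i/d$, and put $M_{ij}=\langle a_i,v_j\rangle$. Then $\mathbf EM_{ij}^2\le1/d$. For each $i$, the sum $\sum_j\min\{M_{ij}^2/\lambda^2,1\}$ has mean at most $1$. By Chernoff's bound it exceeds $L$ with probability at most $\exp(2-L)<1/n$. Fix the $v_j$ so that all these sums are at most $L$.

Call $M_{ij}$ *large* if $|M_{ij}|>\lambda$. Each row has at most $L$ large entries, and the squares of its other entries sum to at most $L\lambda^2$.

Delete the columns in stages. At stage $p$ choose a row $i_p$ maximizing the sum of the absolute values of its remaining large entries. Denote this sum by $\Lambda_p$, and delete the set $J_p$ of columns containing these entries. Every column contains an entry equal to $1$, so $L\ge\Lambda_1\ge\Lambda_2\ge\dots\ge1$. There are at least $N/L$ stages. Hence there is a run $T$ of consecutive stages with

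$$|T|\ge\frac N{L(1+\eta^{-1}\ln L)},\qquad(1-\eta)\Lambda\le\Lambda_p\le\Lambda\quad(p\in T),$$

where $\Lambda$ is the value at the first stage of $T$. For $\sigma\in\{-1,1\}^T$ put

$$x_\sigma=\frac1\Lambda\sum_{p\in T}\sigma_p\sum_{j\in J_p}\operatorname{sign}(M_{i_pj})\,v_j .$$

Split $\langle a_i,x_\sigma\rangle$ into the contributions of the large entries and of the other entries. By the greedy choice at the first stage of $T$, the large terms have absolute values summing to at most $1$. For $i=i_p$ the block $J_p$ contributes $\sigma_p\Lambda_p/\Lambda$, so the remaining large terms contribute at most $\eta$ in absolute value.

The other entries contribute $\sum_p\sigma_p\beta_{ip}$. Since $|J_p|\le L$ and $\Lambda\ge1$, we have $\sum_p\beta_{ip}^2\le L^2\lambda^2$. By Hoeffding's inequality this contribution exceeds $\eta$ in absolute value for at most a fraction $2\exp(-2L)$ of the vectors $\sigma$. So at least half of them satisfy

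$$x_\sigma\in(1+\eta)X,\qquad\sigma_p\langle a_{i_p},x_\sigma\rangle\ge1-3\eta\quad(p\in T).$$

By the Sauer–Shelah lemma [16], a set containing half of $\{-1,1\}^T$ realizes all sign patterns on some $T'\subset T$ with $|T'|=\lfloor|T|/2\rfloor$. Map $X$ by the functionals $a_{i_p}$, $p\in T'$. In each orthant the image has a point all of whose coordinates are at least $1-4\eta$ in absolute value. Being convex, the image contains $(1-4\eta)[-1,1]^{T'}$. ∎

Proof of Theorem 2. Apply Proposition 4 with $\varepsilon/2$. Index the functionals $\phi_v$ on $X$ by the vertices of $G$, and the functionals $\chi_{uv}$ on $Y$ by its edges, with $u<v$. Following [1], take

$$y^{\mathrm T}Qx=\frac12\sum_{uv\in E(G)}\big(\phi_u(x)-\phi_v(x)\big)\chi_{uv}(y). \tag{5.1}$$

If $\phi$ and $\chi$ ranged over full cubes, the maximum would be $\operatorname{mc}(G)$. It therefore lies between $(1-\varepsilon/2)^2\operatorname{mc}(G)$ and $\operatorname{mc}(G)$. ∎

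By Dinur's theorem [8] and the reductions of [14], satisfiability of 3-CNF formulas with $N$ clauses reduces to approximating, within a constant factor, the maximum cut of a graph of size $N(\ln N)^{O(1)}$. This gives the next statement.

COROLLARY 4. *Let $X,Y$ be rational and as in Theorem 2. Satisfiability of 3-CNF formulas with at most $c_2d/\ln^{C_4}n$ clauses reduces non-uniformly to approximating problem BLP$(X,Y)$ within a factor $1+c_2$.*

Suppose that satisfiability needs circuits of exponential size. Then on every such pair the exponent in the bound $n^d$ of Remark 1 is optimal up to a power of $\ln n$, polynomial factors in the data aside. The next result needs no complexity assumption.

COROLLARY 5. *For each $\varepsilon\in(0,1)$ there are $\kappa,k_0>0$ with the following property. Let $X,Y$ be as in Theorem 2, with $k=d/\ln^5n\ge k_0$, and put $\Gamma=\operatorname{conv}\{yx^{\mathrm T}\mid x\in X,\ y\in Y\}$. If a polyhedron has a linear image lying between $\Gamma$ and $(2-\varepsilon)\Gamma$, then its description needs at least $\exp(k^\kappa)$ inequalities.*

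Proof. Apply Proposition 4 with $\eta=\varepsilon/8$ in place of $\varepsilon$. Index the $\phi_v$ by $N$ vertices and the $\chi_{uv}$ by all their pairs, where $N$ is of order $\sqrt k$. For a cut $\sigma\in\{-1,1\}^N$ choose $x,y$ with

$$\phi_v(x)=(1-\eta)\sigma_v,\qquad\chi_{uv}(y)=(1-\eta)(\sigma_u-\sigma_v)/2 .$$

For every graph $G$, the form (5.1) divided by $(1-\eta)^2$ takes at this point the value of the cut. So the polyhedron is a linear programming relaxation of the maximum cut problem with gap at most $(2-\varepsilon)/(1-\eta)^2<2$. Kothari, Meka and Raghavendra [13] proved that every such relaxation with a fixed gap below $2$ has size $\exp(N^{\Omega(1)})$. ∎

**6. Examples.** The first two examples show how (1.3) can be checked. The last two show its limits.

Example 1. Let $X=\{x\mid Ax=c,\ 0\le x\le w\}$, where $A$ is arbitrary. Suppose that some feasible $z$ satisfies $\beta w\le z\le(1-\beta)w$ with $\beta>0$. Then $\alpha(X)\le1/\beta$ by (1.2). So Theorem 1 applies to any two such sets with $\beta\dim\ge(q\ln n)^C$, whatever the structure of their equations.

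Example 2. The polytope of $p\times p$ doubly stochastic matrices has dimension $(p-1)^2$ and $\alpha\le p-1$. Corollary 1 applies when it is paired with itself, as in [6]. It applies equally when it is paired with any centrally symmetric polytope of dimension at least $p$ and polynomial encoding length.

Example 3. A product $X$ of $r$ simplices of dimension $p$ has $\dim X=pr$ and $\alpha(X)=p$. It has $(p+1)^r$ vertices. For every $Y$, problem BLP$(X,Y)$ is therefore solved by at most $n^{\dim X/\alpha(X)}$ linear programs. Under the assumption of Corollary 2, the ratio in (1.3) thus cannot be replaced by $q^{o(1)}$ when $n$ is polynomial in $q$.

Example 4. Starting from a $p$-dimensional cube, $p\ge2$, take a pyramid $p$ times. The result has dimension $2p$ and $\alpha\ge p-1$, so (1.3) fails. The cube is one of its faces, so by Remark 2 the problem on two such polytopes is nevertheless hard.

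Remark 3. Condition (1.3) is thus sufficient for hardness but not necessary, and polytopes with $\alpha=d^{1-o(1)}$ are not classified here. We have not been able to decide whether a large number of vertices in both polytopes is enough by itself.

**References**

[1] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput. 35 (2006), p. 787-803.

[2] M. Altman, *Bilinear programming*, Bull. Acad. Polon. Sci., Sér. Sci. Math. Astronom. Phys. 16 (1968), p. 741-746.

[3] G. Aubrun, L. Lami, C. Palazuelos and M. Plávala, *Entangleability of cones*, Geom. Funct. Anal. 31 (2021), p. 181-205.

[4] V. Bhattiprolu, E. Lee and A. Naor, *A framework for quadratic form maximization over convex sets through nonconvex relaxations*, Proc. 53rd ACM Symposium on Theory of Computing (2021).

[5] H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, *Computational complexity of norm-maximization*, Combinatorica 10 (1990), p. 203-225.

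[6] A. Ćustić, V. Sokol, A. P. Punnen and B. Bhattacharya, *The bilinear assignment problem: complexity and polynomially solvable special cases*, Math. Programming 166 (2017), p. 185-205.

[7] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17 (1982), no. 3.

[8] I. Dinur, *The PCP theorem by gap amplification*, J. ACM 54 (2007), article 12.

[9] J. Elton, *Sign-embeddings of $\ell_1^n$*, Trans. Amer. Math. Soc. 279 (1983), p. 113-124.

[10] T. Figiel and W. B. Johnson, *Large subspaces of $\ell_\infty^n$ and estimates of the Gordon-Lewis constant*, Israel J. Math. 37 (1980), p. 92-112.

[11] B. Grünbaum, *Measures of symmetry for convex sets*, Proc. Sympos. Pure Math. 7 (1963), p. 233-270.

[12] F. John, *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant, New York 1948, p. 187-204.

[13] P. K. Kothari, R. Meka and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, Proc. 49th ACM Symposium on Theory of Computing (2017), p. 590-603.

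[14] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci. 43 (1991), p. 425-440.

[15] R. Peeters, *The maximum edge biclique problem is NP-complete*, Discrete Appl. Math. 131 (2003), p. 651-654.

[16] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A 13 (1972), p. 145-147.

[17] G. Schechtman and N. Tomczak-Jaegermann, *Polylog dimensional subspaces of $\ell_\infty^N$*, arXiv:1812.03678.

[18] M. Talagrand, *New concentration inequalities in product spaces*, Invent. Math. 126 (1996), p. 505-563.

**SUMMARY**

We study bilinear programming over two fixed polytopes, with only the objective as input. Suppose that each has at most $n$ facets and that its dimension exceeds its Minkowski asymmetry by a factor of at least $(q\ln n)^C$. Then the clique problem on $3q$ vertices reduces non-uniformly to this problem. For polytopes of dimension $d$ and asymmetry at most $d^{1-\varepsilon}$, and assuming that the clique problem needs circuits of weakly exponential size, the problem is quasi-polynomial exactly when one dimension is polylogarithmic. For centrally symmetric polytopes we give a reduction which loses only logarithmic factors in the dimension, and an unconditional lower bound on the size of linear programming relaxations with a fixed gap below 2.
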